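\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gcr}{\mathcal{G}^B}
\newcommand{\ifr}{\mathit{IFR}(\gcr,x^\circ)}

\begin{document}

\title{Linear Programs of Square-Root Size for Random Gomory Corner Relaxations of Prime Determinant and Their Inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The shortest path formulations of the Gomory corner relaxation (GCR) and of its inverse grow linearly with the basis determinant $\Delta$. We determine the best possible exponent for random instances in which $\Delta$ is prime, the number $n$ of nonbasic variables is at most a small power of $\Delta$, and the reduced costs are independent of the constraints. We construct, without knowledge of the objective, a linear program (LP) of size $\Delta^{1/2+\varepsilon}$ that with high probability is exact on a neighborhood of any fixed positive vector of reduced costs. Its dual solves the inverse GCR whenever some optimal inverse solution has reduced costs in that neighborhood. The exponent $1/2$ is optimal. If $n$ is also at least a large power of $\log\Delta$, there is a distribution of objectives on which the strongest LP relaxation with $\Delta^\kappa$ inequalities, $\varepsilon\le\kappa\le1/2$, closes a fraction $2\kappa\pm\varepsilon$ of the gap between the LP and GCR bounds.
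\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{Gomory corner relaxation} (GCR) of an integer program (IP) keeps integrality and drops the sign constraints on the variables of a basis \cite{Gomory}. Its bound is often much stronger than that of the linear programming (LP) relaxation \cite{FM}. The \emph{inverse GCR} asks for the objective vector, nearest to a given target, under which an observed solution is optimal for the GCR. If the observation is feasible for the IP, then this vector makes it optimal for the IP as well.

LP formulations for inverse IPs are large. Huang \cite{Huang} and Schaefer \cite{Schaefer} gave formulations whose sizes grow exponentially with the number of constraints. Lyu, Nosrat and Schaefer \cite{LNS} obtained much smaller LPs by passing to the inverse GCR. They used the reduction of the GCR to a shortest path problem on a finite group \cite{Gomory,Shapiro}. For a basis of determinant $\pm\Delta$ with $n$ nonbasic variables, the forward and inverse LPs both have size of order $n\Delta$. This can still be prohibitive: in four of the five instances examined in \cite{LNS}, $\Delta$ exceeds $10^{10}$ and is far larger than $n$. We ask whether an LP must really be as large as the group in order to recover the corner bound on typical data.

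The question concerns formulations that are written down before the objective is known, as the shortest path formulations are. If the objective is known, one inequality suffices. Lower bounds for objective-independent formulations are known for the traveling salesman polytope \cite{FMPTW}, for specially constructed knapsack polytopes \cite{PV}, and for certain radial cones \cite{WW}, which are dual to inverse-feasible regions. Braun, Fiorini and Pokutta \cite{BFP} proved average-case lower bounds for the stable set problem. A recent preprint \cite{BI} derives exponential lower bounds for linear and semidefinite formulations from bounded independence. Approximate bounded independence enters our lower bound too, but our aim is the precise exponent of $\Delta$, together with a formulation that attains it.

We show that the exponent is $1/2$. Throughout, $\Delta$ is a large prime, $n$ is at most a small power of $\Delta$, and the group elements defining the GCR are uniformly random. Our contributions are as follows:
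\begin{itemize}
\item In \S\ref{sec:coupled}, we introduce a relaxation made of shortest path problems on small cyclic groups, coupled through a common quotient.
\item In \S\ref{sec:exact}, we prove that such a relaxation of size $\Delta^{1/2+\varepsilon}$ is, with high probability, exact for all reduced costs within a constant relative distance of any fixed positive vector (Theorem \ref{thm:upper}).
\item In \S\ref{sec:inverse}, we obtain an LP of the same order of size for the inverse GCR. It always returns an inverse-feasible vector. With high probability, that vector is optimal whenever some optimum has reduced costs in the above neighborhood (Corollary \ref{cor:inverse}).
\item In \S\ref{sec:lower}, we assume also that $n$ is at least a large power of $\log\Delta$. For a certain distribution of objectives, we prove that no relaxation with $\Delta^\kappa$ inequalities closes more than about a fraction $2\kappa$ of the corner gap, whatever auxiliary variables it uses. Our relaxation attains this fraction for all $\varepsilon\le\kappa\le1/2$ (Theorem \ref{thm:lower}).
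\end{itemize}

The square root comes from the meet-in-the-middle method of Horowitz and Sahni \cite{HS}. That method lists cheap partial solutions, so it needs the objective. The point of our construction is that one LP can serve without knowing which partial solutions are cheap or where the middle lies. Hashing has been used to build extended formulations before \cite{KPT}, and our collision bound adapts a standard argument for linear hash functions (see \cite{ADMPT}). The lower bound uses a truncated likelihood ratio, as in pseudo-calibration \cite{BHKKMP}, and a decomposition of measures into fixed and spread coordinates, as in \cite{GLMWZ,KMR}.

\section{Gomory Corner Relaxation as Coupled Shortest Path Problems}

\subsection{Defining the Relaxation and Its Inverse}\label{sec:define}

Consider the IP $\min\{c\cdot x \mid Ax=b,\ x\in\Z^{m+n}_+\}$, where $A$ is an integer matrix with $m$ rows and rank $m$, and $b\in\Z^m$. Let $B$ be a feasible basis, let $N$ index the $n$ nonbasic variables, and let $\gcr$ be the GCR obtained by dropping $x_B\ge0$. Suppose that $\Delta:=|\det A_B|$ is an odd prime. Then $\Z^m/A_B\Z^m\cong\Z_\Delta$. Let $g=(g_1,\dots,g_n)$ and $g_0$, with entries in $\{0,\dots,\Delta-1\}$, represent the classes of the nonbasic columns and of $b$.

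From now on $x$ denotes the vector of nonbasic variables, which determines $x_B$. A vector $x\in\Z^n_+$ is feasible for $\gcr$ if and only if $g\cdot x\equiv g_0\pmod\Delta$. We call it a \emph{solution}. For $w\in\R^n_+$, let
\[
z(w):=\min\{w\cdot x\mid x\text{ is a solution}\}.
\]
An objective $d\in\R^{m+n}$ acts, up to an additive constant, through its reduced costs $\bar d:=d_N-(A_B^{-1}A_N)^{\top}d_B$. For $\bar d\ge0$, the value $z(\bar d)$ is the gap between the LP and GCR bounds. The \emph{inverse-feasible region} of a solution $x^\circ$ is
\[
\ifr=\{d\in\R^{m+n}\mid \bar d\ge0,\ \bar d\cdot x^\circ=z(\bar d)\},
\]
and the inverse GCR minimizes $\|d-c\|$ over this region.

A \emph{relaxation} is a polyhedron $R\subseteq\R^n$ that contains every solution. Its \emph{size} is the least number of inequalities in a linear system that projects onto it. Let $z_R(w):=\inf_{x\in R}w\cdot x$, so that $z_R(w)\le z(w)$. We call $R$ \emph{exact at} $w$ if $z_R(w)=z(w)$.

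By \emph{random data} we mean that $g_0,g_1,\dots,g_n$ are independent and uniform.

\begin{lemma}\label{lem:count}
For random data, a fixed finite set $K\subseteq\Z^n_+$ contains $|K|/\Delta$ solutions in expectation. If its members are distinct modulo $\Delta$, it contains a solution with probability at least $1-\Delta/|K|$.
\end{lemma}
\begin{proof}
Each residue $g\cdot x-g_0$ is uniform. For vectors that are distinct modulo $\Delta$, these residues are pairwise independent. Apply Chebyshev's inequality.
\end{proof}

\subsection{Coupling Shortest Path Problems on Small Groups}\label{sec:coupled}

Let $\beta:=\lceil\log_2\Delta\rceil$, $\ell:=n\beta$ and $X:=\{0,\dots,2^\beta-1\}^n$. We identify $x\in X$ with its string of $\ell$ bits, listed variable by variable with the least significant bit first. If position $i$ holds the bit of value $2^t$ in $x_j$, let $a_i\in\{0,\dots,\Delta-1\}$ be the residue of $2^tg_j$. For a string $u$ on any set of positions, let $s(u)$ be the sum of the $a_i$ over its nonzero bits. Then $x\in X$ is a solution if and only if the \emph{residual}
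\[
s(x)-g_0-y\Delta
\]
vanishes for some $y\in\{0,\dots,\ell-1\}$. This $y$ is unique. Every residual has absolute value less than $\ell\Delta$.

For a positive integer $q$, define an acyclic directed multigraph $\Gamma_q$. Its vertices are the pairs $(i,v)$ with $0\le i\le\ell$ and $v\in\Z_q$, together with a sink. The source is $(0,0)$. Layer $i\in[\ell]$ has an arc with label $\xi$ from $(i-1,v)$ to $(i,v+\xi a_i)$ for each $v\in\Z_q$ and $\xi\in\{0,1\}$. For each $y\in\{0,\dots,\ell-1\}$, an arc with label $y$ leads from $(\ell,g_0+y\Delta)$ to the sink. Source-to-sink paths have $\ell+1$ arcs and correspond to the pairs $(x,y)$ whose residual is divisible by $q$. We call a path \emph{true} if its residual is zero and \emph{false} otherwise.

If an arc $e$ sets the bit of value $2^t$ in $x_j$ to one, let $\chi(e)$ be $2^t$ times the $j$th unit vector. For all other arcs let $\chi(e):=0$.

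Fix integers $Q,T\ge2$, and let $\Pi$ be the set of the first $T$ primes. Reduction modulo $Q$ sends each arc $e'$ of $\Gamma_{Qp}$ to an arc $e$ of $\Gamma_Q$ with the same label, written $e'\mapsto e$. Let $R(Q,T)$ be the set of $x\in\R^n$ for which the following system is feasible:
\begin{subequations}\label{eq:primal}
\begin{alignat}{2}
&f^p\ge0\text{ is a unit source-to-sink flow in }\Gamma_{Qp},\qquad&&\forall p\in\Pi,\\
&f_e=\textstyle\sum_{e'\mapsto e}f^p_{e'},&&\forall p\in\Pi,\ \forall\text{ arcs }e\text{ of }\Gamma_Q,\label{eq:couple}\\
&x\ge\textstyle\sum_e f_e\,\chi(e).
\end{alignat}
\end{subequations}
Every solution dominates a solution in $X$, obtained by reducing its entries modulo $\Delta$. The latter gives a true path in each graph, and these paths satisfy \eqref{eq:couple}. Thus $R(Q,T)$ is a relaxation. The $T$th prime is at most $T^2$, so \eqref{eq:primal} has $O(\ell QT^3)$ variables and constraints.

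\section{Exactness at Square-Root Size}\label{sec:exact}

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all sufficiently large primes $\Delta$ and all $2\le n\le\Delta^\gamma$. There are $Q$ and $T$, depending only on $\varepsilon$ and $\Delta$, for which \eqref{eq:primal} has at most $\Delta^{1/2+\varepsilon}$ variables and constraints. For every fixed $w^\circ>0$, with probability at least $1-\Delta^{-\gamma}$ over random data, $R(Q,T)$ is exact at every point of
\[
\mathcal W:=\{w\mid(1-\gamma)w^\circ\le w\le(1+\gamma)w^\circ\}.
\]
\end{theorem}

Each graph in \eqref{eq:primal} may contain many cheap false paths. We will assign to each cheap path a middle arc that almost identifies it. Different primes then need flow on different middle arcs, and the common flow $f$ cannot supply all of them.

\subsection{Excluding Cheap False Paths}

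Fix $w^\circ>0$ and let $K(\tau):=\{x\in X\mid w^\circ\cdot x<\tau\}$. The \emph{cost} of a partial bit string is its cost under $w^\circ$ with all other bits set to zero. Given $L\ge1$ and $0\le i\le\ell$, let $F_i$ consist of the strings $u$ on the first $i$ positions such that at most $L$ strings on those positions cost no more than $u$. Define $F'_i$ in the same way for the last $\ell-i$ positions. Each of these sets is a sublevel set of the cost and has at most $L$ members. None depends on the data.

\begin{lemma}\label{lem:middle}
If $|K(\tau)|\le L^2$, then every $x\in K(\tau)$ has an index $i(x)=i\in[\ell]$ such that its first $i-1$ bits lie in $F_{i-1}$ and its last $\ell-i$ bits lie in $F'_i$.
\end{lemma}
\begin{proof}
Cut $x$ after any position $j$. Either the prefix lies in $F_j$ or the suffix lies in $F'_j$. Otherwise, concatenating prefixes and suffixes that cost no more than those of $x$ would give more than $L^2$ members of $K(\tau)$. Take the least $i\ge1$ whose suffix lies in $F'_i$. It exists and has the stated property because $F_0$ and $F'_\ell$ contain the empty string.
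\end{proof}

If $(x,y)$ is a path of $\Gamma_Q$ with $x\in K(\tau)$, its \emph{middle arc} is its arc in layer $i(x)$. For a path of $\Gamma_{Qp}$, we use the middle arc of its image in $\Gamma_Q$. The next lemma is deterministic.

\begin{lemma}\label{lem:exclude}
Let $K=K(\tau)$ be as in Lemma \ref{lem:middle}, and suppose that it contains at most $M$ solutions. Suppose that no arc is the middle arc of more than $\Lambda$ paths $(x,y)$ of $\Gamma_Q$ with $x\in K$. Let $0<\delta\le1$ and
\begin{equation}\label{eq:T}
T\ge4\Lambda(\ell+1)(M+1/\delta)\log_2(\ell\Delta).
\end{equation}
If $w\ge0$ and $\zeta\ge0$ satisfy $z(w)\ge\zeta$ and $w\cdot x\ge(1+\delta)\zeta$ for all $x\in X\setminus K$, then $z_{R(Q,T)}(w)\ge\zeta$.
\end{lemma}
\begin{proof}
Let $E_p$ be the set of middle arcs of the false paths $(x,y)$ of $\Gamma_{Qp}$ with $x\in K$. A nonzero residual has at most $\log_2(\ell\Delta)$ prime divisors. Hence each arc lies in at most $\rho:=\Lambda\log_2(\ell\Delta)$ of the sets $E_p$.

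Let $E_0$ be the set of all arcs of $\Gamma_Q$ on true paths with $x\in K$, so $|E_0|\le M(\ell+1)$. Call $p\in\Pi$ \emph{clean} if $E_p\cap E_0=\varnothing$. At least $T-\rho|E_0|\ge T/2$ primes are clean.

Take a feasible point of \eqref{eq:primal}, and write each $f^p$ as a convex combination of paths. Let $\phi_p$ be the total weight of false paths with $x\in K$, and let $\psi_p$ be the total weight of paths with $x\notin K$. All other paths map into $E_0$. Therefore \eqref{eq:couple} gives
\[
\sum_{e\notin E_0}f_e\le(\ell+1)\mu,\qquad\text{where }\mu:=\min_{p\in\Pi}(\phi_p+\psi_p).
\]
It also gives $\phi_p\le\sum_{e\in E_p}f_e$. The sum of $\phi_p$ over the clean primes is thus at most $\rho(\ell+1)\mu$. By \eqref{eq:T}, some clean $p$ satisfies
\[
\phi_p\le\frac{2\rho(\ell+1)}{T}\,\mu\le\frac\delta2(\phi_p+\psi_p),
\]
and so $\phi_p\le\delta\psi_p$. Evaluating the objective with the decomposition of this $f^p$, we find that it is at least $\zeta(1-\phi_p-\psi_p)+(1+\delta)\zeta\psi_p\ge\zeta$.
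\end{proof}

\subsection{Few Cheap Paths Share a Middle Arc}

\begin{lemma}\label{lem:load}
Let $F$ be one of the sets $F_i,F'_i$. Let $Q<\Delta$ and $\theta:=3\ell/Q$, and let $k$ be a positive integer with $k^{2k}L<\Delta$. With probability at least $1-L\theta-L^{k+1}\theta^k$ over random data, no residue class modulo $Q$ contains $s(u)$ for more than $4^k$ strings $u\in F$.
\end{lemma}
\begin{proof}
Read the bits that a string assigns to each variable as one integer. This identifies $F$ with the integer points of a down-closed polytope in $\R^n_+$, namely a box cut by a cost inequality. We have $s(u)\equiv g'\cdot u\pmod\Delta$, where each $g'_j$ is $g_j$ times a fixed power of two. Thus $h:=Q^{-1}g'$ is uniform in $\Z_\Delta^n$.

Call $v\in\Z^n$ \emph{short} if $h\cdot v$ is congruent modulo $\Delta$ to an integer of absolute value at most $\ell\Delta/Q$. If $s(u)\equiv s(u')\pmod Q$, then $u-u'$ is short. A vector that is nonzero modulo $\Delta$ is short with probability at most $\theta$. These events are independent for vectors that are linearly independent modulo $\Delta$.

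Suppose that a set $C\subseteq F$ of more than $4^k$ points falls into one residue class.

\emph{Case 1: $C$ has affine dimension at least $k$.} Choose affinely independent $u^0,\dots,u^k\in C$. The differences $u^a-u^0$ have a nonzero $k\times k$ minor, say on the coordinates $J$. Let $U_j:=\max_{u\in F}u_j$. The polytope is convex and down-closed, so it contains the box $\prod_{j\in J}[0,U_j/k]$, with all other coordinates zero. Hence $\prod_{j\in J}(U_j/k)\le L$. The minor has absolute value at most $k!\prod_{j\in J}U_j\le k^{2k}L<\Delta$. The $k$ differences are therefore independent modulo $\Delta$, and all of them are short. By a union bound, this case has probability at most $L^{k+1}\theta^k$.

\emph{Case 2: $C$ has affine dimension less than $k$.} Then $C$ lies in a translate of a lattice of rank less than $k$. Two of its points are thus congruent modulo $4$, say $u-u'=4v\ne0$, and $4v$ is short. Since $F$ is down-closed, its points have entries less than $L$, so $4v$ is nonzero modulo $\Delta$. To count the possible $v$, observe that $2|v|\le(u+u')/2$ componentwise. The vector with entries $2|v_j|-\mathbf 1[v_j<0]$ therefore lies in $F$, and it determines $v$. There are at most $L$ candidates for $v$, so this case has probability at most $L\theta$.
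\end{proof}

\begin{proposition}\label{prop:main}
Let $0<\eta\le1/100$ and $0<\kappa\le1/2+2\eta$. Let $\Delta$ be sufficiently large in terms of $\eta$, and let $n\le\Delta^{\eta/10}$. For $Q=\lceil\Delta^{\kappa+2\eta}\rceil$ and $T=\lceil\Delta^{6\eta}\rceil$, system \eqref{eq:primal} has at most $\Delta^{\kappa+21\eta}$ variables and constraints. Fix $w^\circ>0$ and $\tau$ with $|K(\tau)|\le\Delta^{2\kappa}$. With probability at least $1-\Delta^{-\eta/2}$ over random data, every $w\ge0$ satisfies
\[
z_{R(Q,T)}(w)\ge\min\Big\{z(w),\ \min_{x\in X\setminus K(\tau)}\frac{w\cdot x}{1+\eta/2}\Big\}.
\]
\end{proposition}
\begin{proof}
We have $\ell\le\Delta^{\eta/8}$, which gives the size bound. Take $L=\Delta^\kappa$ and $k=\lceil1/\eta\rceil+1$. Then $L\theta\le\Delta^{-\eta}$ and $L^{k+1}\theta^k\le\Delta^{1-\eta k}\le\Delta^{-\eta}$. Apply Lemma \ref{lem:load} to all $2(\ell+1)$ sets $F_i,F'_i$. By Lemma \ref{lem:count} and Markov's inequality, $K(\tau)$ contains more than $M:=\Delta^{5\eta}$ solutions with probability at most $\Delta^{-\eta}$. The total probability of failure is at most $(4\ell+5)\Delta^{-\eta}\le\Delta^{-\eta/2}$.

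Suppose that no failure occurs. Consider the paths $(x,y)$ with a given middle arc, from $(i-1,v)$ to $(i,v')$. Bit $i$ is the label of the arc. The prefix $u\in F_{i-1}$ has $s(u)\equiv v$, and the suffix $u'\in F'_i$ has $s(u')\equiv g_0+y\Delta-v'\pmod Q$. There are thus at most $\Lambda:=16^k\ell$ such paths. Condition \eqref{eq:T} holds with $\delta=\eta/2$, and Lemma \ref{lem:exclude} applies.
\end{proof}

\subsection{Exactness on a Neighborhood}

It remains to show that a small increase in $\tau$ does not enlarge $K(\tau)$ too much. We use the Loomis--Whitney inequality \cite{LW}: if a finite subset of a product of $k$ sets has at most $V$ images under each projection that omits one factor, then it has at most $V^{k/(k-1)}$ elements.

\begin{lemma}\label{lem:growth}
For every integer $k\ge2$, we have $|K(\frac{k}{k-1}\tau)|\le(2\ell)^{k+1}|K(\tau)|^{k/(k-1)}$.
\end{lemma}
\begin{proof}
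Let $x\in K(\frac k{k-1}\tau)$. Put $i_0=1$ and $i_k=\ell$. For $0<r<k$, let $i_r$ be the least $i\ge1$ such that the first $i$ bits carry at least a fraction $r/k$ of the cost of $x$. Each closed interval $[i_{r-1},i_r]$ carries at least a fraction $1/k$ of the cost. Setting its bits to zero therefore gives a member of $K(\tau)$.

Fix the indices $i_r$ and the bits at those positions, in one of at most $(2\ell)^{k+1}$ ways. The remaining positions form $k$ disjoint open intervals. If any one of them is omitted, the other bits take at most $|K(\tau)|$ values. Apply the Loomis--Whitney inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose an integer $k$ with $\eta:=1/(k-1)\le\min\{1/100,\varepsilon/23\}$, and let $\gamma=\eta^2/10$. Take $Q$ and $T$ from Proposition \ref{prop:main} with $\kappa=1/2+2\eta$. The size is at most $\Delta^{1/2+23\eta}$.

List the costs $w^\circ\cdot x$, $x\in X$, in increasing order with repetition. The list has at least $\Delta^2$ entries; let $\tau$ be entry number $\lceil\Delta^{1+\eta}\rceil$. Then $|K(\tau)|\le\Delta^{1+\eta}$, and Lemma \ref{lem:growth} gives
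\[
|K((1+\eta)\tau)|\le(2\ell)^{k+1}\Delta^{(1+\eta)^2}\le\Delta^{1+4\eta}=\Delta^{2\kappa}.
\]

We claim that $z(w^\circ)\le\tau$ with probability at least $1-\Delta^{-\eta}$. If all $x\in X$ of cost at most $\tau$ have entries less than $\Delta$, this follows from Lemma \ref{lem:count}. Otherwise $\Delta w^\circ_j\le\tau$ for some $j$, and variable $j$ alone gives a solution of cost at most $\tau$ unless $g_j=0$.

Suppose that $z(w^\circ)\le\tau$ and that the conclusion of Proposition \ref{prop:main} holds for $K((1+\eta)\tau)$. This has probability at least $1-\Delta^{-\gamma}$. For $w\in\mathcal W$ and $x\in X\setminus K((1+\eta)\tau)$,
\[
\frac{w\cdot x}{1+\eta/2}\ge\frac{(1-\gamma)(1+\eta)}{1+\eta/2}\,\tau\ge(1+\gamma)\tau\ge z(w).
\]
Hence $z_{R(Q,T)}(w)=z(w)$.
\end{proof}

\section{A Smaller LP for the Inverse Gomory Corner Relaxation}\label{sec:inverse}

As in \cite{AO,LNS}, we express optimality through vertex potentials. Here the cost of each arc of $\Gamma_Q$ is divided among the primes, and the shares may be negative. With free variables $\lambda^p_v$ and $\pi^p_e$, consider
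\begin{subequations}\label{eq:dual}
\begin{alignat}{2}
\min\quad&\|d-c\|\\
\text{s.t.}\quad&\textstyle\sum_{p\in\Pi}\pi^p_e=\bar d\cdot\chi(e),&&\forall\text{ arcs }e\text{ of }\Gamma_Q,\label{eq:d1}\\
&\lambda^p_v-\lambda^p_u\le\pi^p_e,&&\forall p\in\Pi,\ \forall\text{ arcs }(u,v)\mapsto e\text{ of }\Gamma_{Qp},\label{eq:d2}\\
&\textstyle\sum_{p\in\Pi}(\lambda^p_{\rm sink}-\lambda^p_{\rm source})\ge\bar d\cdot x^\circ,\quad\label{eq:d3}\\
&\bar d\ge0.
\end{alignat}
\end{subequations}
Under the $L_1$ or $L_\infty$ norm, this is an LP with $O(\ell QT^3+m)$ variables and constraints. It is always feasible, since all variables may be zero.

\begin{theorem}\label{thm:inverse}
For any data and any solution $x^\circ$, the feasible region of \eqref{eq:dual} projects onto the set of $d\in\ifr$ such that $R(Q,T)$ is exact at $\bar d$.
\end{theorem}
\begin{proof}
For $\bar d\ge0$, the value $z_{R(Q,T)}(\bar d)$ is the minimum of $\sum_ef_e\,\bar d\cdot\chi(e)$ over the flows in \eqref{eq:primal}. Treat $f$ as free, and attach the multipliers $\pi^p_e$ to \eqref{eq:couple}. By LP duality, this value is the maximum of the left side of \eqref{eq:d3} subject to \eqref{eq:d1} and \eqref{eq:d2}. So $d$ is in the projection if and only if $z_{R(Q,T)}(\bar d)\ge\bar d\cdot x^\circ$. The claim follows from $z_{R(Q,T)}(\bar d)\le z(\bar d)\le\bar d\cdot x^\circ$.
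\end{proof}

\begin{corollary}\label{cor:inverse}
Under the assumptions of Theorem \ref{thm:upper}, the LP \eqref{eq:dual} has size $O(\Delta^{1/2+\varepsilon}+m)$. For every fixed $w^\circ>0$, with probability at least $1-\Delta^{-\gamma}$, the following holds for all solutions $x^\circ$ and all targets $c$ simultaneously. The LP returns an inverse-feasible vector that is at least as close to $c$ as every $d\in\ifr$ with $\bar d\in\mathcal W$. In particular, it solves the inverse GCR whenever some optimal $d$ has $\bar d\in\mathcal W$.
\end{corollary}

\begin{remark}
One may think of $w^\circ$ as the unknown reduced costs that produced the observation. If $w^\circ$ were known, the relevant solutions could be listed by meeting in the middle. The constraints of \eqref{eq:dual} use neither $w^\circ$ nor the target.
\end{remark}

\section{Optimality of the Exponent}\label{sec:lower}

\subsection{The Trade-off Between Size and Strength}

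\begin{theorem}\label{thm:lower}
For every $0<\varepsilon\le1/4$ there is $\gamma>0$ such that the following holds for all sufficiently large primes $\Delta$ and all $(\log_2\Delta)^{1/\gamma}\le n\le\Delta^\gamma$. There is a distribution of positive vectors $w$, independent of the random data, such that for each $\kappa\in[\varepsilon,1/2]$:
\begin{enumerate}
\item[(a)] If $R$ is any relaxation of size at most $\Delta^\kappa$, chosen as a function of the data, then $z_R(w)\le(2\kappa+\varepsilon)z(w)$ with probability at least $1-\Delta^{-\gamma}$.
\item[(b)] For suitable $Q$ and $T$, the relaxation $R=R(Q,T)$ has size at most $\Delta^\kappa$, and $z_R(w)\ge(2\kappa-\varepsilon)z(w)$ with probability at least $1-\Delta^{-\gamma}$.
\end{enumerate}
\end{theorem}

Both \eqref{eq:dual} and the LP of \cite{LNS} impose a condition $(\bar d,\bar d\cdot x^\circ)\in C$. Here $C\subseteq\{(w,\zeta)\mid w\ge0,\ \zeta\le z(w)\}$ is a polyhedron that depends on neither the observation nor the target. Theorem \ref{thm:lower} limits every inverse formulation of this kind.

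\begin{corollary}
In the setting of Theorem \ref{thm:lower}, let such a polyhedron $C$ be chosen as a function of the data and have size at most $\Delta^{1/2-\varepsilon}-1$. With probability at least $1-\Delta^{-\gamma}$, we have $(w,z(w))\notin C$. The formulation then rejects $w$ even when the observation is optimal for $w$.
\end{corollary}
\begin{proof}
Assume that $C$ is nonempty. The set $R=\{x\mid w'\cdot x\ge\zeta\text{ for all }(w',\zeta)\in C\}$ is a relaxation. By LP duality, its size exceeds that of $C$ by at most one (\cite{Martin}; see \cite[Proposition 3]{WW}). If $(w,z(w))\in C$, then $R$ is exact at $w$. Apply part (a) with $\kappa=1/2-\varepsilon$; its proof shows that $0<z(w)<\infty$ on the same event.
\end{proof}

We now fix the distribution and the parameters for the proof. Auxiliary symbols from \S\ref{sec:exact} and \S\ref{sec:inverse} are reused with new meanings. Let
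\[
\eta=\frac{\varepsilon}{100},\qquad\gamma=\frac{\eta^2}{20},\qquad\alpha=\frac{\log\Delta}{\log n},\qquad p=n^{\eta-1},\qquad W=\Big\lfloor\frac{(1-\eta)\alpha}{\eta}\Big\rfloor.
\]
\emph{Mark} each variable independently with probability $p$. Set $w_j=1$ if $j$ is marked and $w_j=W$ otherwise. For part (a), we also use
\begin{gather*}
h=\lceil(\kappa+2\eta)\alpha/\eta\rceil,\qquad t=\lceil4\alpha\rceil,\qquad r=h+t,\qquad k=2r,\\
n'=\lfloor n/k\rfloor,\qquad\lambda=n^{-\eta^2},\qquad\theta=\lambda p,\qquad\delta=\Delta^{-\eta^2/2},
\end{gather*}
and the least even integer $q\ge\log_2\Delta$. We have $\alpha\ge1/\gamma$ and $\log_2\Delta\le n^\gamma$. For large $\Delta$ it follows that
\begin{equation}\label{eq:par1}
k+1\le(2\kappa+13\eta)\alpha/\eta,\qquad 4^k=\Delta^{o(1)},\qquad kq\lambda^{1/4}\le\tfrac13,\qquad n'\ge n^{1-\eta^2}.
\end{equation}
Since $\theta n'\ge n^{\eta(1-2\eta)}$ and $(\kappa+2\eta)(1-2\eta)\ge\kappa+\eta/2$, we also have
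\begin{equation}\label{eq:par2}
(\theta n')^h\ge\Delta^{\kappa+\eta/2},\qquad\lambda^{t/4}\le\Delta^{-\eta^2}\le2^{-k}\delta,\qquad(n')^{t/3}\ge3\Delta.
\end{equation}

We will show that a small relaxation contains a point of cost at most $k+1$. This point is the barycenter of a signed measure on solutions.

\subsection{A Signed Measure on Solutions}

Fix disjoint sets $\Omega_1,\dots,\Omega_k$ of $n'$ variables each, and let $\Omega=\prod_i\Omega_i$. We identify $\omega\in\Omega$ with its incidence vector in $\{0,1\}^n$. Let $\mu$ be the uniform distribution on the solutions in $\Omega$.

\begin{lemma}\label{lem:marginals}
With probability at least $1-1/\Delta$ over random data, $\Omega$ contains a solution, and
\begin{equation}\label{eq:marg}
\mu(\omega_J=v)\le2(n')^{-|J|}\qquad\text{for all }J\subseteq[k]\text{ with }|J|\le h+r\text{ and all }v.
\end{equation}
\end{lemma}
\begin{proof}
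For $a\not\equiv0$, Hoeffding's inequality shows that the average of $\exp(2\pi\mathrm{i}\,ag_j/\Delta)$ over $j\in\Omega_i$ has modulus at most $(n')^{-1/3}$, except with probability $4\exp(-(n')^{1/3}/4)$. Since $(n')^{1/3}\ge(\log_2\Delta)^2$, this holds for all $a$ and $i$ with the stated probability.

Choose one index uniformly and independently from each of at least $t$ blocks. By Fourier inversion and \eqref{eq:par2}, the sum of the corresponding $g_j$ takes each residue with probability between $2/(3\Delta)$ and $4/(3\Delta)$. Apply this to the blocks outside $J$, of which there are at least $k-h-r=t$, and to all $k$ blocks. Bayes' rule gives \eqref{eq:marg}.
\end{proof}

Fix data that satisfy \eqref{eq:marg}. In the rest of this subsection, expectations are over the marks. Let $u_i(\omega)$ be $1/p-1$ if $\omega_i$ is marked and $-1$ otherwise. For $J\subseteq[k]$ and a measure $\nu$ on $\Omega$, put
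\[
u_J=\prod_{i\in J}u_i,\qquad v_J=\prod_{i\in J}(1+u_i)\ge0,\qquad Z_J(\nu)=\int u_J\,d\nu.
\]
Call a nonnegative measure $\nu$ \emph{spread on} $J$ if $\nu(\omega_I=v)\le\theta^{|I|}$ for all $I\subseteq J$ and all $v$. The case $I=\varnothing$ says that its mass is at most one.

\begin{lemma}\label{lem:moment}
If $\nu$ is spread on $J$ and $a\ge2$ is even, then $(\E Z_J(\nu)^a)^{1/a}\le(a\sqrt\lambda)^{|J|}$.
\end{lemma}
\begin{proof}
Expand the power as a sum over $\omega^1,\dots,\omega^a$. For each $i\in J$, partition $[a]$ according to the value of the $i$th coordinate. A singleton class makes the expectation vanish. A class of size $j\ge2$ contributes a factor of absolute value at most $\E|u_i|^j\le p^{1-j}$.

Fix partitions without singletons, in one of at most $a^{a|J|}$ ways. Let $\rho\ge a|J|/2$ be the sum of $j-1$ over all their classes. Choose $\omega^1,\dots,\omega^a$ in order. In total, $\rho$ coordinates are prescribed by earlier choices. The $\nu^a$-measure of the tuples with these partitions is therefore at most $\theta^\rho$. Their contribution is at most $(\theta/p)^\rho\le\lambda^{a|J|/2}$.
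\end{proof}

Define
\[
D=\sum_{|J|\le r}u_J,\qquad D^+=D+\delta\sum_{J\subseteq[k]}v_J.
\]
Thus $D$ is a truncation of $v_{[k]}$, which vanishes unless all $k$ chosen variables are marked. The next lemma says that $D^+\mu$ is almost nonnegative on any test function fixed before the marks. We write $a_-=\max\{-a,0\}$.

\begin{lemma}\label{lem:positive}
For every $\varphi:\operatorname{supp}\mu\to[0,1]$ that does not depend on the marks,
\[
\E\Big(\int\varphi D^+\,d\mu\Big)_-\le\Delta^{-\kappa-\eta/4}.
\]
\end{lemma}
\begin{proof}
First, we decompose $\varphi\mu$. Start with $\nu'=\varphi\mu$. While its mass $|\nu'|$ exceeds $2(\theta n')^{-h}$, choose $H\subseteq[k]$ with $|H|\le h+r$ and a value $v$ that maximize $\nu'(\omega_H=v)\theta^{-|H|}$. Comparison with the empty set and \eqref{eq:marg} give $|\nu'|\le2(\theta n')^{-|H|}$, so $|H|<h$. Let $\nu$ be $\nu'$ conditioned on $\omega_H=v$. By maximality, $\nu$ is spread on every $J$ that is disjoint from $H$ and has $|J|\le r$. Remove the event $\omega_H=v$ from $\nu'$ and repeat.

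This writes $\varphi\mu$ as a nonnegative combination of such probability measures $\nu$, of total weight at most one, plus a remainder of mass at most $2(\theta n')^{-h}$. The decomposition does not depend on the marks.

Next, we consider one $\nu$ and its set $H$. All sets $J$ below are disjoint from $H$ and have $|J|\le r$. Let
\[
Y=\sum_{J\ne\varnothing}\lambda^{-|J|/4}|Z_J(\nu)|.
\]
By Lemma \ref{lem:moment}, Minkowski's inequality and \eqref{eq:par1},
\begin{equation}\label{eq:Y}
(\E Y^q)^{1/q}\le\sum_{j\ge1}(kq\lambda^{1/4})^j\le\tfrac12.
\end{equation}
The functions $u_i$, $i\in H$, are constant on the support of $\nu$. Hence
\[
\int D\,d\nu=\sum_JZ_J(\nu)\sum_{I\subseteq H,\ |I|\le r-|J|}u_I.
\]
For $|J|\le t$, the inner sum is complete and equals $v_H$. Let $V:=\sum_{I\subseteq H}v_I=\prod_{i\in H}(2+u_i)$. For $|J|>t$, the inner sum has absolute value at most $\prod_{i\in H}(1+|u_i|)\le2^kV$, because $u_i\ge-1$. Using \eqref{eq:par2}, we obtain
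\[
\int D^+\,d\nu\ \ge\ v_H(1-Y)-2^k\lambda^{t/4}VY+\delta V\ \ge\ (v_H+\delta V)(1-Y).
\]
The negative part of this is at most $2VY^q$. The variables $V$ and $Y$ depend on marks in disjoint sets of blocks, and $\E V=2^{|H|}$. By \eqref{eq:Y}, the expected negative part is at most $2^{k+1}/\Delta$.

Finally, $\E|u_i|\le2$ gives $\E(D^+(\omega))_-\le\E|D(\omega)|\le3^k$ for each $\omega$. The remainder thus contributes at most $2\cdot3^k\Delta^{-\kappa-\eta/2}$. The negative part is subadditive, and $4^k=\Delta^{o(1)}$, so the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{The corner bound.} By Chernoff's bound, the number of marked variables lies between $n^\eta/2$ and $2n^\eta-1$ with probability at least $1-1/\Delta$. Fix such marks. At most $(2n^\eta)^W\le\Delta^{1-\eta+o(1)}$ vectors of cost at most $W$ use only marked variables, and every vector that uses an unmarked variable costs at least $W$. For $W'=\lceil(1+3\eta)\alpha/\eta\rceil$, the number of sets of $W'$ marked variables is at least
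\[
\big(n^\eta/(2W')\big)^{W'}\ge n^{\eta(1-\eta)W'}\ge\Delta^{1+\eta}.
\]
The two parts of Lemma \ref{lem:count} now show that, with probability at least $1-\Delta^{-\eta/2}$,
\begin{equation}\label{eq:z}
(1-2\eta)\alpha/\eta\le W\le z(w)\le W'\le(1+4\eta)\alpha/\eta.
\end{equation}

\emph{Part (a).} Fix data that satisfy \eqref{eq:marg}, and a system with at most $\Delta^\kappa$ inequalities that projects onto $R$. Choose one feasible lift of each $\omega\in\operatorname{supp}\mu$. Let $\varphi_j(\omega)$ be the slack of inequality $j$ at this lift. Ignore the inequalities whose slack is identically zero. Scale each of the others so that $\varphi_j$ has maximum one, attained at $\omega^{(j)}$, say. Given the marks, define the signed measure
\[
\sigma=D^+\mu+\sum_j\Big(\int\varphi_jD^+\,d\mu\Big)_-\mathbf 1_{\omega^{(j)}},
\]
where $\mathbf 1_\omega$ is the unit mass at $\omega$. Then $\int\varphi_j\,d\sigma\ge0$ for all $j$. If $\sigma$ has positive total mass, the barycenter of the lifts under $\sigma$ satisfies every equation and inequality of the system. Its projection $x^*$ then lies in $R$.

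We now bound the mass of $\sigma$ and the cost of $x^*$. Write $\sigma=D\mu+\sigma'$. The measure $\sigma'$ is nonnegative. Since $\E v_J=1$, Lemma \ref{lem:positive} gives
\begin{equation}\label{eq:err1}
\E|\sigma'|\le2^k\delta+\Delta^{-\eta/4}.
\end{equation}
The measure $\mu$ is spread on every $J$ with $|J|\le r$, because $\theta n'\ge2$. So \eqref{eq:Y} applies with $\nu=\mu$ and $H=\varnothing$. With probability at least $1-1/\Delta$ we have $Y\le1$, and then $\sigma$ has mass at least $\int D\,d\mu\ge1-\lambda^{1/4}\ge1/2$.

Let $U(\omega)$ be the number of unmarked coordinates of $\omega$. If $\omega_i$ is unmarked, then $u_i=-1$ and the terms of $D$ cancel in pairs, leaving
\[
D(\omega)=\sum_{|J|=r,\ i\notin J}u_J(\omega).
\]
Condition on the marks in $\Omega_i$. The restriction of $\mu$ to the event that $\omega_i$ is unmarked is spread on each of these $J$. Lemma \ref{lem:moment} with $a=2$, summed over $i$ and $J$, gives
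\begin{equation}\label{eq:err2}
\E\Big|\int UD\,d\mu\Big|\le k2^k(2\sqrt\lambda)^r\le k4^k\Delta^{-2\eta^2}.
\end{equation}
By \eqref{eq:err1}, \eqref{eq:err2}, $U\le k$ and Markov's inequality, $|\int U\,d\sigma|\le1/(2W)$ with probability at least $1-\Delta^{-\eta^2/3}$. The cost of $\omega$ is $k+(W-1)U(\omega)$. When both estimates hold, therefore,
\[
z_R(w)\le w\cdot x^*\le k+1.
\]
Together with \eqref{eq:par1} and \eqref{eq:z}, this gives
\[
\frac{z_R(w)}{z(w)}\le\frac{2\kappa+13\eta}{1-2\eta}\le2\kappa+\varepsilon.
\]
The probabilities of failure add up to less than $\Delta^{-\gamma}$.

\emph{Part (b).} Use Proposition \ref{prop:main} with $\kappa':=\kappa-21\eta$ in place of $\kappa$. The size is at most $\Delta^\kappa$. Fix marks whose number lies in the range above, and take $w^\circ=w$ and $\tau=(2\kappa'-\eta)\alpha/\eta\le W$. The members of $K(\tau)$ use only marked variables, so $|K(\tau)|\le(2n^\eta)^\tau\le\Delta^{2\kappa'}$. By the proposition and \eqref{eq:z}, with probability at least $1-\Delta^{-\gamma}$,
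\[
\frac{z_R(w)}{z(w)}\ge\frac{2\kappa-43\eta}{(1+\eta/2)(1+4\eta)}\ge2\kappa-\varepsilon.
\]
This completes the proof.\qed

\section{Conclusion}

For random GCRs with prime determinant, few nonbasic variables, and reduced costs independent of the data, an LP does not need a vertex for every group element. Coupled shortest path problems of total size $\Delta^{1/2+\varepsilon}$ recover the corner bound with high probability. Their dual describes the inverse-feasible region exactly near the unknown objective. When $n$ is at least a large power of $\log\Delta$, no objective-independent LP achieves a smaller exponent for all objective distributions.

These results are asymptotic, and we have not tested the formulation computationally. They do not assert exactness for all objectives at once, or for objectives chosen with knowledge of the data. We leave open the extension to composite determinants, and the question of whether a similar formulation exists for arbitrary data when few vectors are cheaper than the optimum.

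\end{document}
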